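# Designed Measurements for Theta Norm Minimization: Tensor Recovery below $n^{d/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of real order-$d$ tensors of size $n\times\cdots\times n$ by minimizing the norm of the first theta body, when the linear measurements may be designed. For every fixed $d\ge3$ we construct one non-adaptive family of $(r\log n)^{O(1)}n^{\alpha_d}$ measurements, with $\alpha_d<d/2$, from which this program recovers all tensors of rank at most $r$. We obtain $\alpha_3<1.492$, $\alpha_4<1.932$ and $\alpha_d=O(d^{0.95})$. In contrast, for $d=3$ the same program needs $n^{3/2-o(1)}$ Gaussian measurements. The main tool is a bilinear map that compresses two modes of size $n$ into one of size $O(n^{1.932})$ and whose norm bound has a sum of squares certificate.

## Introduction

In low-rank tensor recovery one is given a linear map $\mathcal A:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$ with $m\ll n^d$, and has to reconstruct a low-rank tensor $X$ from $\mathcal AX$. For $d=2$, nuclear norm minimization does this with $O(rn)$ measurements, where $r$ is the rank [4]. For $d\ge3$ the nuclear norm is NP-hard to compute [5]. Following a suggestion in [4], Rauhut and Stojanac [2] therefore replaced its unit ball by the theta bodies of [3]. The first theta body defines a norm $\|\cdot\|_\theta$ and leads to the semidefinite program
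$$\min\|Z\|_\theta\quad\text{subject to}\quad \mathcal AZ=\mathcal AX.\tag{1}$$
They left the analysis of (1) open. Röhrich and Zhou [1] developed the geometry of these bodies. Based on experiments with Gaussian measurements, they conjectured that $O(rdn)$ measurements suffice.

The guarantees known for related relaxations stop at the exponent $d/2$. Matricization gives the exponent $\lceil d/2\rceil$ [6]. For $d=3$, sum of squares relaxations reach $3/2$ under incoherence or orthogonality assumptions [7, 8, 9]. The same exponent appears in sum of squares lower bounds for random tensors [10, 11]. This raises the question whether $d/2$ is a limit of the relaxation or only of random measurements.

We show that it is not a limit of the relaxation, for any $d\ge 3$. The exponent does not even grow linearly in $d$. Put
$$\kappa=\frac{\log(3/2)}{\log 384}=0.06813\ldots,\qquad \beta_1=1,\qquad\beta_j=\beta_{\lceil j/2\rceil}+(1-\kappa)\beta_{\lfloor j/2\rfloor},$$
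$$\alpha_3=\frac32-\frac{\kappa}{4(2-\kappa)},\qquad\alpha_{2j}=\beta_j,\qquad\alpha_{2j+1}=\beta_j+\frac12\qquad(j\ge2).$$
Thus $\alpha_3<1.492$ and $\alpha_4<1.932$. By induction, $\beta_j$ is nondecreasing, $\beta_j<j$ for $j\ge 2$, and $\beta_j\le(2-\kappa)^{\lceil\log_2j\rceil}$. Since $\log_2(2-\kappa)<0.95$, we get
$$\alpha_d<d/2\qquad\text{and}\qquad\alpha_d\le d^{0.95}+\tfrac12 .$$

**Theorem 1.** *For every $d\ge3$ there is a constant $C_d$ with the following property. For all $n\ge3$ and $r\ge1$ there is a linear map $\mathcal A:(\mathbb R^n)^{\otimes d}\to\mathbb R^m$ with*
$$m\le C_d\,(r\log n)^{C_d}\,n^{\alpha_d}$$
*such that, for every tensor $X$, every minimizer $\hat X$ of (1) satisfies*
$$\|\hat X-X\|_\theta\le C_d\,r^{2d}\,\inf\{\|X-X'\|_\theta: X'\text{ has multilinear rank at most }r\}.$$
*In particular, (1) recovers every tensor of rank at most $r$ exactly.*

No incoherence, orthogonality or conditioning of $X$ is assumed. The measurements merge two modes at a time. For the theta body to benefit from such a compression, the compression must have a sum of squares certificate. Section 2 constructs one.

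**Theorem 2.** *There is an absolute constant $C$ such that for all $n\ge3$ and $\varepsilon\in(0,1)$ there are $t\le C\varepsilon^{-2}n^{2-\kappa}\log^4n$, a number $\nu\in[(C\log^2n)^{-1},1]$ and a linear map $\Phi:\mathbb R^n\otimes\mathbb R^n\to\mathbb R^t$ with these properties.*

1. *The form $|x|^2|y|^2-|\Phi(x\otimes y)|^2$ is a sum of squares of real bilinear forms.*
2. *For all unit vectors, $\big|\nu^{-1}\langle\Phi(x\otimes y),\Phi(x'\otimes y')\rangle-\langle x,x'\rangle\langle y,y'\rangle\big|\le\varepsilon$.*

If the form in the first property were zero, $\Phi$ would be a composition formula in the sense of Hurwitz [13]. The classical Hurwitz–Radon formulas give $t=O(n^2/\log n)$. Hrubeš [14] obtained $O(n^{1.62})$ with complex coefficients, but complex squares do not carry the positivity that we need. We take from his work the idea of combining Clifford matrices with a Gram matrix of low rank. Computing partial transposes on tensor powers of a few commuting projections is familiar in quantum information; see [15]. Here we choose the projections so that partial transposition becomes the Fourier transform over $\mathbb F_4$. We then use the classical negative sign in the Fourier transform of an elliptic quadric [16]. Merging modes along a tree is a standard device in sketching [18].

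In Section 3 we prove a decomposability inequality for the theta norm, analogous to those known for the nuclear norm [17], and deduce a null space condition. Section 4 proves Theorem 1. For comparison, it also adapts the known lower bounds for random tensors to (1). For $d=3$, Gaussian measurements require $m\ge cn^{3/2}/\sqrt{\log n}$, so some design is necessary.

Theorem 1 concerns the exponent of $n$ for the fixed program (1). We do not optimize the constants or the power of $r$, and we do not determine the optimal exponent. Decoders tailored to their measurements can use fewer of them [12].

## 1 Preliminaries

We fix the notation, rewrite the theta norm in a convenient form, and list the probabilistic facts that we use.

### 1.1 Notation

We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\sigma$ for the Frobenius, nuclear and spectral norms of a tensor, and $\|\cdot\|$ for the operator norm. A tensor has *multilinear rank at most $r$* if it lies in $U_1\otimes\cdots\otimes U_d$ with all $\dim U_i\le r$. Every tensor of rank at most $r$ has this property. The constants $c,C>0$ are absolute, $C_d$ depends only on $d$, and all of them may change from line to line.

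For a tensor $X$ put $[X]=\operatorname{vec}(X)\operatorname{vec}(X)^T$. For a matrix $\rho$ acting on a tensor product, $\rho^{\Gamma_S}$ is its partial transpose in the modes $S$. With two modes, $\Gamma$ transposes the first. If $B$ is a matrix, then $[B]^\Gamma$ is the map $Y\mapsto BY^TB$, so
$$\|[B]^\Gamma\|=\|B\|^2.\tag{1.1}$$

A linear map $\Phi:\mathbb R^a\otimes\mathbb R^b\to\mathbb R^t$ is also regarded as a tensor of format $(a,b,t)$. If $\Psi$ has format $(a',b',t')$, their Kronecker product $\Phi\boxtimes\Psi$ has format $(aa',bb',tt')$.

### 1.2 The Theta-1 Norm

Call a real matrix $\rho$ *admissible* if $\rho\succeq0$ and $\rho$ is fixed by all partial transposes. The relations $M_{a,b}=M_{a\wedge b,a\vee b}$ in the moment matrix of $\mathrm{TH}_1(I_2)$ [1, Section 2.4] express exactly this invariance. Taking a Schur complement in that moment matrix gives
$$\|X\|_\theta^2=\min\{\operatorname{tr}\rho:\ \rho\text{ admissible},\ \rho\succeq[X]\}.$$
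The dual norm satisfies
$$\|T\|_{\theta^*}^2=\max\{\langle T,\rho T\rangle:\ \rho\text{ admissible},\ \operatorname{tr}\rho=1\}.\tag{1.2}$$
Indeed, "$\le$" is immediate. For "$\ge$" take $X=\rho T/\langle T,\rho T\rangle^{1/2}$, which satisfies $[X]\preceq\rho$.

For a linear map $\Phi$ on $\mathbb R^a\otimes\mathbb R^b$ define
$$\|\Phi\|_{\rm sos}^2=\max\{\langle\Phi^T\Phi,\rho\rangle:\ \rho\text{ admissible},\ \operatorname{tr}\rho=1\}.$$

**Lemma 1.1.**

(a) *We have $\|X\|_F\le\|X\|_\theta\le\|X\|_*$. For matrices, $\|X\|_\theta=\|X\|_*$.*

(b) *A map $L_1\otimes\cdots\otimes L_d$ has norm at most $\prod_i\|L_i\|$, both for $\|\cdot\|_\theta$ and for $\|\cdot\|_{\theta^*}$.*

(c) *If $\Phi$ acts on the first two modes of $X$, then $\|(\Phi\otimes I)X\|_\theta\le\|\Phi\|_{\rm sos}\|X\|_\theta$. Moreover, $\|\Phi\|_{\theta^*}\le\|\Phi\|_{\rm sos}$.*

*Proof.* (a) The first inequality follows by taking traces. The second holds because $[u]$ is admissible when $u$ has rank one. For a matrix $B$, (1.1) gives $\langle[B],\rho\rangle=\langle[B]^\Gamma,\rho\rangle\le\|B\|^2\operatorname{tr}\rho$. Hence $\|B\|_{\theta^*}\le\|B\|$, which gives the equality, known from [2].

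(b) Conjugation by $L_1\otimes\cdots\otimes L_d$ preserves admissibility. For the dual norm, take adjoints.

(c) Let $\rho\succeq[X]$ be admissible. The matrix $(\Phi\otimes I)\rho(\Phi\otimes I)^T$ is symmetric and is fixed by the transposes of the untouched modes. It is therefore also fixed by the transpose of the new mode. Its trace is at most $\|\Phi\|_{\rm sos}^2\operatorname{tr}\rho$, since partial traces of $\rho$ are admissible. Finally, if $X$ has the format of $\Phi$, then $\langle\Phi,X\rangle$ is the trace of the matrix $(\Phi\otimes I)X$. This is at most its nuclear norm, and (a) applies. ∎

### 1.3 Probabilistic Estimates

The unit sphere of $\mathbb R^n$ has a $\frac12$-net of size at most $5^n$. Every unit vector is a combination of net points with nonnegative coefficients of sum at most $2$. We also use the following standard results.

**(P1)** [19] A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For $s\le p$, all singular values of a standard Gaussian $s\times p$ matrix are within $\sqrt s+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$.

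**(P2)** [20] Let $n\ge3$, and let $F$ be $L$-Lipschitz for the Frobenius metric on a product of copies of $SO(n)$. Under Haar measure, $\mathbb P(|F-\mathbb EF|>u)\le2e^{-cnu^2/L^2}$.

**(P3)** (The $M^*$ bound [19].) Let $K\subset\mathbb R^N$ be compact, convex and symmetric, and let $w=\mathbb E\max_{x\in K}\langle G,x\rangle$ for a standard Gaussian $G$. For each $m\ge1$ there is a subspace of codimension at most $m$ in which all points of $K$ have Euclidean norm at most $Cw/\sqrt m$.

**(P4)** [21] Independent symmetric $D\times D$ random matrices $Z_l$ satisfy
$$\mathbb E\Big\|\sum_l(Z_l-\mathbb EZ_l)\Big\|\le C\sqrt{\log(2D)}\,\Big(\sum_l\mathbb E\|Z_l\|^2\Big)^{1/2}.$$

**(P5)** [22] If the set $K$ in (P3) lies in the unit ball and $\mathcal A$ is a standard Gaussian $m\times N$ matrix, then $\mathbb E\min_{|\lambda|=1}\max_{x\in K}\langle\lambda,\mathcal Ax\rangle\ge w-\sqrt m$.

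Let $G$ be a standard Gaussian tensor of format $(p,p,f)$, with slices $G_1,\dots,G_f$. Then $(G^TG)^\Gamma=\sum_l[G_l]^\Gamma$, and each summand has mean $I$. By (1.1), (P1) and (P4),
$$\mathbb E\|(G^TG)^\Gamma-fI\|\le Cp\sqrt{f\log(2p)}.\tag{1.3}$$

## 2 Algebraic Construction of SOS Contractions

In this section we prove Theorem 2. Section 2.1 records how certificates behave under Kronecker products. Sections 2.2 and 2.3 provide the two identities behind the construction, and Section 2.4 combines them.

### 2.1 SOS Contractions

**Definition 2.1.** A linear map $\Phi$ on $\mathbb R^a\otimes\mathbb R^b$ is an *sos contraction* if $|x|^2|y|^2-|\Phi(x\otimes y)|^2$ is a sum of squares of real bilinear forms.

**Lemma 2.2.** *Let $\Phi$ be an sos contraction, $\Psi$ any tensor of order three, and $\lambda\ge0$. Then*
$$\|\Phi\boxtimes\Psi\|_{\rm sos}\le\|\Psi\|,\qquad\|\Phi\boxtimes\Psi\|_{\rm sos}^2\le\lambda+3\|(\Psi^T\Psi)^\Gamma-\lambda I\|.$$
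*In particular, a standard Gaussian tensor $G$ of format $(p,p,f)$ satisfies*
$$\mathbb E\|\Phi\boxtimes G\|_{\theta^*}^2\le f+Cp\sqrt{f\log(2p)}.\tag{2.1}$$

*Proof.* Add the Gram matrix of the sum of squares to $\Phi^T\Phi$. This gives $Q\succeq\Phi^T\Phi$ representing the form $|x|^2|y|^2$. Comparing coefficients shows that $Q+Q^\Gamma=2I$.

Let $\rho$ be admissible with trace one. Since $\rho=\rho^\Gamma$, we have $\langle Q\otimes I,\rho\rangle=1$. Hence $\langle Q\otimes\Psi^T\Psi,\rho\rangle\le\|\Psi\|^2$. With $E=\Psi^T\Psi-\lambda I$ we also have
$$\langle Q\otimes E,\rho\rangle=\langle(2I-Q)\otimes E^\Gamma,\rho\rangle\le\|E^\Gamma\|\,\langle(2I+Q)\otimes I,\rho\rangle=3\|E^\Gamma\|.$$
This proves both inequalities. Now (2.1) follows from Lemma 1.1(c) and (1.3). ∎

### 2.2 Partial Transposition as a Fourier Transform

We work temporarily with complex Hermitian matrices. The *normalized* trace and rank of a matrix are its trace and rank divided by its size. Let $\chi$ be the additive character of $\mathbb F_4=\{0,1,\omega,\omega^2\}$ that equals $1$ on $\{0,1\}$ and $-1$ elsewhere.

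Let $E_1,\dots,E_4$ be the orthogonal projections onto the rows of a $4\times4$ Hadamard matrix whose first row is constant. All entries of $E_1$ equal $\frac14$. For $j\in\mathbb Z/3$, let $F_j$ be the rank-one projection on $\mathbb C^3$ with entries $(F_j)_{l,l'}=\frac13e^{2\pi ij(l-l')/3}$. Define $12\times12$ matrices indexed by $\mathbb F_4$:
$$K_0=I_3\otimes(I_4-E_1),\qquad K_{\omega^j}=3F_j\otimes E_1.$$
They are positive semidefinite. The normalized trace and rank of $K_0$ are both $\frac34$. For $x\ne0$, the normalized trace of $K_x$ is $\frac14$ and its normalized rank is $\frac1{12}$.

Take five pairwise anticommuting Hermitian involutions $\gamma_1,\dots,\gamma_5$ on $\mathbb C^4$ (the Dirac matrices). For $a=(l,i)\in[3]\times[4]$, let $\gamma_a$ act as $\gamma_i$ on the $l$-th factor of $(\mathbb C^4)^{\otimes3}$. Distinct $\gamma_a,\gamma_b$ anticommute if they act on the same factor, and commute otherwise. Each product $\gamma_a\gamma_b$ preserves the $+1$ eigenspace of $\gamma_5^{\otimes3}$, which we identify with $\mathbb C^{32}$. Put
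$$\pi(K)=\sum_{a,b}K_{ab}\;e_ae_b^T\otimes\gamma_a\gamma_b\qquad\text{on }\mathbb C^{12}\otimes\mathbb C^{32}.$$
Since $\gamma_b^2=I$, the map $\pi$ is a unital $*$-homomorphism. So it preserves positivity, normalized trace and normalized rank.

**Lemma 2.3.** *For every $x\in\mathbb F_4$,*
$$\pi(K_x)^\Gamma=\frac12\sum_{y\in\mathbb F_4}\chi(xy)\,\pi(K_y).$$

*Proof.* The commutation rules give $\pi(K)^\Gamma=\pi(\tilde K)$. Here $\tilde K$ is obtained from $K^T$ by negating the off-diagonal entries of its three diagonal $4\times4$ blocks. Put $\Pi=I_3\otimes E_1$, so that $K_0=I-\Pi$ and $\sum_{y\ne0}K_y=3\Pi$.

For $x\ne0$ we have $K_x^T=K_{1/x}$, whose diagonal blocks equal $E_1$. Therefore
$$\tilde K_x=K_{1/x}-2(\Pi-\tfrac14I)=\tfrac12(K_0+2K_{1/x}-3\Pi).$$
Likewise, $\tilde K_0=K_0+2(\Pi-\frac14I)=\frac12(K_0+3\Pi)$. These are the required sums. ∎

### 2.3 The Elliptic Quadric

Let $h\ge1$, $k=2h$ and $q=2^h$, so that $|\mathbb F_4^k|=q^4$. The *weight* of a vector is its number of nonzero coordinates.

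**Lemma 2.4.** *There are sets $\Omega,\Omega'\subset\mathbb F_4^k$ such that*
$$\sum_{x\in\Omega}\chi(x\cdot y)=q^2(q-1)\mathbf 1_{y=0}-q^2\,\mathbf 1_{y\in\Omega'}+(q-1)\qquad\text{for all }y,\tag{2.2}$$
*and $\Omega$ contains at least $\binom{2h}h3^h/(q+1)$ vectors of weight $h$.*

*Proof.* On $\mathbb F_q\times\mathbb F_q\times\mathbb F_{q^2}$ consider the quadratic form $\varphi(x)=x_1x_2+x_3^{q+1}$. Let $b$ be its polar form, which is nondegenerate, and let $\psi$ be a nontrivial additive character of $\mathbb F_q$. For $\lambda\ne0$ we have $\sum_x\psi(\lambda\varphi(x))=q\cdot(-q)$. Completing the square gives
$$\sum_x\psi\big(\lambda\varphi(x)+b(x,y)\big)=-q^2\,\psi(\varphi(y)/\lambda).$$
Averaging over $\lambda\in\mathbb F_q$, we obtain
$$\sum_{\varphi(x)=0}\psi(b(x,y))=q^3\mathbf 1_{y=0}-q^2\mathbf 1_{\varphi(y)=0}+q.$$
Removing the term $x=0$ gives the analogue of (2.2) for the set of nonzero zeros of $\varphi$. This set has $(q^4-1)/(q+1)$ elements.

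Any group isomorphism onto $\mathbb F_4^k$, together with the induced isomorphism of character groups, turns this identity into (2.2). If the isomorphism is uniformly random, each nonzero vector lies in $\Omega$ with probability $1/(q+1)$. So some isomorphism gives the stated number of vectors of weight $h$. ∎

### 2.4 The Construction

The negative sign in (2.2) lets us exchange a projection, modulo sums of squares, for a matrix of comparable trace and much smaller rank. We then cover the identity by copies of that projection.

**Proposition 2.5.** *For every $n\ge3$ there is an sos contraction $\Phi:\mathbb R^n\otimes\mathbb R^n\to\mathbb R^t$ with $t\le4n^{2-\kappa}$ and $\|\Phi\|_F^2\ge cn^2/\log^2n$.*

*Proof.* For $n<768$ take $\Phi(x\otimes y)=x_1y_1$. Otherwise let $h$ be maximal such that $a=384^h$ satisfies $2a\le n$.

*The exchange.* Write $(\mathbb C^{12}\otimes\mathbb C^{32})^{\otimes k}=V\otimes W$. Here $V$ consists of the factors $\mathbb C^{12}$ of the first $h$ sites and the factors $\mathbb C^{32}$ of the last $h$ sites. Then $\dim V=\dim W=a$. Let $\Gamma$ transpose $V$, and put
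$$M_x=\bigotimes_{i\le k}\pi(K_{x_i}),\qquad N_y=\bigotimes_{i\le h}\pi(K_{y_i})\otimes\bigotimes_{i>h}\pi(K_{y_i})^T.$$
These matrices are positive semidefinite. At a single site, transposing $\mathbb C^{32}$ is the same as transposing $\mathbb C^{12}$ and then the whole matrix. So Lemma 2.3 gives $M_x^\Gamma=q^{-2}\sum_y\chi(x\cdot y)N_y$. Sum this over $\Omega$, use (2.2), and apply $\Gamma$ again. The result is
$$\sum_{x\in\Omega}M_x+\Big(\sum_{y\in\Omega'}N_y\Big)^\Gamma=(q-1)\,\big(M_0+N_0^\Gamma\big).\tag{2.3}$$

*The covering.* Each $E_i$ is obtained from $E_1$ by conjugation with a diagonal sign matrix. Hence for each $\xi\in[4]^k$ there is a product $D_\xi$ of diagonal sign matrices, acting on the factors $\mathbb C^{12}$, such that
$$D_\xi M_0D_\xi=\sum_{\zeta:\ \zeta_i\ne\xi_i\ \forall i}\ \bigotimes_i\pi(I_3\otimes E_{\zeta_i}).$$
The $4^k$ projections indexed by $\zeta\in[4]^k$ are mutually orthogonal. The same formula holds for $N_0$, with transposes at the last $h$ sites. Conjugation by $D_\xi$ commutes with $\Gamma$.

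Choose $J=\lceil(4/3)^k\rceil$ independent uniform words $\xi$. The number of times a fixed $\zeta$ occurs is binomial with mean at most $2$. It exceeds $4k$ with probability at most $e^{4-4k}<4^{-k}$. So for some choice of the words, the map $\mathcal D(Y)=\sum_\xi D_\xi YD_\xi$ satisfies
$$\mathcal D(M_0)\preceq4kI,\qquad\mathcal D(N_0)\preceq4kI.\tag{2.4}$$

Let $\Omega_0\subset\Omega$ consist of $\lceil\binom{2h}h3^h/(q+1)\rceil\le6^h$ vectors of weight $h$, and put
$$R=\frac1{8k(q-1)}\,\mathcal D\Big(\sum_{x\in\Omega_0}M_x\Big).$$
Applying $\mathcal D$ to (2.3) and using (2.4), we find $I-R=S_1+S_2^\Gamma$ with $S_1,S_2\succeq0$. Therefore, for $v\in V$ and $w\in W$,
$$|v|^2|w|^2-|R^{1/2}(v\otimes w)|^2=|S_1^{1/2}(v\otimes w)|^2+|S_2^{1/2}(\bar v\otimes w)|^2.$$
After splitting into real and imaginary parts, $R^{1/2}(v\otimes w)$ defines an sos contraction $\Phi$ on $\mathbb R^{2a}\otimes\mathbb R^{2a}$. It has $t=2\operatorname{rank}R$ and $\|\Phi\|_F^2=4\operatorname{tr}R$. Extend it by zero to $\mathbb R^n\otimes\mathbb R^n$.

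*The count.* For $x$ of weight $h$, the matrix $M_x$ has normalized trace $(3/16)^h$ and normalized rank $16^{-h}$. Also $(16/9)^h\le J\le2(16/9)^h$. Thus
$$\frac{\operatorname{tr}R}{a^2}\ge\frac{\binom{2h}h}{8k(q^2-1)}\ge\frac1{8k(k+1)},\qquad\frac{\operatorname{rank}R}{a^2}\le2\Big(\frac23\Big)^h=2a^{-\kappa}.$$
Since $2a\le n<768a$, the proposition follows. ∎

*Proof of Theorem 2.* Let $\Phi_0$ be given by Proposition 2.5, and put $\nu=\|\Phi_0\|_F^2/n^2\le1$. For independent Haar matrices $O_j,O_j'\in SO(n)$ define
$$\Phi=J^{-1/2}\big(\Phi_0(O_j\otimes O_j')\big)_{j\le J}.$$
This is an sos contraction, since certificates can be averaged.

For fixed unit vectors, $\langle\Phi(x\otimes y),\Phi(x'\otimes y')\rangle$ has mean $\nu\langle x,x'\rangle\langle y,y'\rangle$. It is $CJ^{-1/2}$-Lipschitz in the rotations, because $|\Phi_0(x\otimes y)|\le|x||y|$. Take $J=\lceil C(\nu\varepsilon)^{-2}\rceil$. By (P2), with positive probability the deviation from the mean is at most $\nu\varepsilon/16$ on all of the at most $5^{4n}$ quadruples of net points. The deviation is a $4$-linear form, so it is at most $\nu\varepsilon$ on all unit vectors. ∎

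## 3 Geometry of the Theta-1 Body

We now describe the theta norm near a tensor of low multilinear rank. Section 3.1 bounds the norm through matricizations. Section 3.2 derives the decomposability inequality and the null space condition.

### 3.1 Matricizations

Write $Y_S$ for the matricization of $Y$ whose rows are indexed by the modes in $S$.

**Lemma 3.1.** *Let $Y$ have order $d\ge2$. Suppose that for every nonempty proper subset $S\subset[d]$ there are admissible matrices $\rho_S$ and $\rho_S'$, on the modes inside and outside $S$ respectively, with*
$$\begin{pmatrix}\rho_S&Y_S\\Y_S^T&\rho_S'\end{pmatrix}\succeq0,\qquad\operatorname{tr}\rho_S\cdot\operatorname{tr}\rho_S'\le\Delta^2.$$
*Then $\|Y\|_\theta\le2^{d/2}\Delta$.*

*Proof.* The $2\times2$ principal minors give $\|Y\|_F\le\Delta$. We can write $Y_S=\rho_S^{1/2}B(\rho_S')^{1/2}$ with $\|B\|\le1$. By (1.1),
$$[Y]^{\Gamma_S}=(\rho_S\otimes\rho_S')^{1/2}\,[B]^\Gamma\,(\rho_S\otimes\rho_S')^{1/2}\succeq-\rho_S\otimes\rho_S'.$$
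Hence the matrix
$$\sum_{S\subset[d]}[Y]^{\Gamma_S}+\sum_{S\ne\emptyset,[d]}\rho_S\otimes\rho_S'$$
dominates $2[Y]$. It is admissible, and its trace is at most $2^{d+1}\Delta^2$. ∎

### 3.2 Decomposability and the Null Space Condition

Fix subspaces $U_1,\dots,U_d$ of dimension at most $r$. For $S\subset[d]$, let $P_S$ project mode $i$ onto $U_i^\perp$ if $i\in S$, and onto $U_i$ otherwise. Then $\sum_SP_S=I$.

**Proposition 3.2.** *For every tensor $Z$ and every $S$ with $|S|\ge2$,*
$$\|P_SZ\|_\theta\le C_d\,r^{2d}\,\big(\|Z\|_\theta-\|P_\emptyset Z\|_\theta\big).$$

*Proof.* By Lemma 1.1(b) we may assume that the $U_i$ are coordinate subspaces. Call the indices of $U_1\otimes\cdots\otimes U_d$ the *core*. Put
$$t=\|Z\|_\theta,\qquad a=\|P_\emptyset Z\|_\theta,\qquad b=\|P_SZ\|_\theta,\qquad\Delta=t^2-a^2.$$
If $t\ge2a$, then $b\le t\le2(t-a)$. So assume $t<2a$.

Let $\rho\succeq[Z]$ be admissible with trace $t^2$, and put $\tau=\operatorname{tr}(P_\emptyset\rho P_\emptyset)\ge a^2$. The diagonal entries of $\rho$ outside the core sum to $t^2-\tau\le\Delta$.

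Choose $T=P_\emptyset T$ and $T'=P_ST'$ of dual norm at most one with $\langle T,Z\rangle=a$ and $\langle T',Z\rangle=b$. Put $D=\rho-[Z]\succeq0$. By (1.2), $\langle T,DT\rangle\le\tau-a^2$ and $\langle T',DT'\rangle\le t^2-\tau$. Hence $|\langle T,DT'\rangle|\le\Delta/2$. The entries of $T$ have absolute value at most one, so
$$ab\le\langle T',\rho T\rangle+\frac\Delta2\le\sum_{u\in\rm core}\|P_S\,\rho\,e_u\|_\theta+\frac\Delta2.\tag{3.1}$$

Fix $u$, and fix the indices $v$ of $P_S\rho e_u$ in the modes outside $S$. There are at most $r^{2d}$ pairs $(u,v)$. What remains is a tensor of order $|S|$ with entries $Y_z=\rho_{u,(z,v)}$. For a nonempty proper subset $R\subset S$, invariance under $\Gamma_R$ gives
$$Y_z=\rho_{(z_R,\,u_{[d]\setminus R}),\ (u_R,\,z_{S\setminus R},\,v)}.$$
So $Y_R$ is a block of $\rho$ whose rows and columns are indexed by product sets outside the core. The two corresponding principal submatrices are admissible and have trace at most $\Delta$. Lemma 3.1 yields $\|Y\|_\theta\le2^{d/2}\Delta$.

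Now (3.1) gives $ab\le C_dr^{2d}\Delta$. Since $\Delta\le3a(t-a)$, the claim follows. ∎

**Definition 3.3.** A linear map $\mathcal A$ is an *$\varepsilon$-sketch* if $\|H\|_\sigma\le\varepsilon\|H\|_\theta$ for all $H\in\ker\mathcal A$.

**Corollary 3.4.** *There is $c_d>0$ such that every $(c_dr^{-3d})$-sketch satisfies the error bound of Theorem 1.*

*Proof.* Let $\mathcal A$ be an $\varepsilon$-sketch and $X'\in U_1\otimes\cdots\otimes U_d$. Put $\eta=\|X-X'\|_\theta$ and $H=\hat X-X\in\ker\mathcal A$.

If $|S|\le1$, then $P_SH$ is a sum of at most $r^{d-1}$ fibers. Each is a rank-one tensor of norm at most $\|H\|_\sigma$. So $\|P_SH\|_\theta\le r^d\varepsilon\|H\|_\theta$.

Next, $\|\hat X\|_\theta\le\|X\|_\theta\le\|X'\|_\theta+\eta$ and $\|P_\emptyset\hat X\|_\theta\ge\|X'\|_\theta-\eta-\|P_\emptyset H\|_\theta$. For $|S|\ge2$, Proposition 3.2 therefore gives
$$\|P_SH\|_\theta\le\eta+\|P_S\hat X\|_\theta\le C_dr^{2d}\big(\eta+\|P_\emptyset H\|_\theta\big).$$
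Summing over $S$ yields $\|H\|_\theta\le C_dr^{2d}\eta+C_dr^{3d}\varepsilon\|H\|_\theta$. For small $c_d$ the last term is at most $\frac12\|H\|_\theta$. ∎

## 4 The Sufficient Number of Measurements

In this section $\varepsilon\in(0,1)$, and $\lesssim$ hides a factor $C_d(\varepsilon^{-1}\log n)^{C_d}$. By Corollary 3.4, Theorem 1 follows once we construct $\varepsilon$-sketches with $m\lesssim n^{\alpha_d}$. Section 4.1 does this for $d\ge4$ and Section 4.2 for $d=3$. Section 4.3 compares the result with Gaussian measurements.

We may enlarge any mode by padding with zeros, since this changes none of the norms.

### 4.1 Order at Least Four

**Lemma 4.1.** *Consider a format $(a,b,n_3,\dots,n_d)$ with $3\le a\le b$. There are $t\le C\varepsilon^{-2}a^{1-\kappa}b\log^4a$, a number $\nu\ge(C\log^2a)^{-1}$ and a map $\Psi:\mathbb R^a\otimes\mathbb R^b\to\mathbb R^t$ with the following property. If $\mathcal A$ is a $(\nu\varepsilon/2)$-sketch for the format $(t,n_3,\dots,n_d)$, then $\mathcal A\circ(\Psi\otimes I)$ is an $\varepsilon$-sketch.*

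*Proof.* Pad $b$ to a multiple $ap\le2b$. Take $\Phi$ and $\nu$ from Theorem 2, in dimension $a$ and with accuracy $\varepsilon/2$. Let $\Psi$ be the Kronecker product of $\Phi$ with the identity $\mathbb R\otimes\mathbb R^p\to\mathbb R^p$. By Lemma 2.2, $\|\Psi\|_{\rm sos}\le1$.

With $\Phi_x=\Phi(x\otimes\cdot)$, the second property in Theorem 2 reads $\|\nu^{-1}\Phi_{x'}^T\Phi_x-\langle x,x'\rangle I\|\le\varepsilon/2$. This survives tensoring with an identity. So for unit vectors $x,y$ the matrix
$$B=\nu^{-1}\Psi^T\Psi(x\otimes y)-x\otimes y$$
has $\|B\|\le\varepsilon/2$.

Suppose that $H'=(\Psi\otimes I)H$ lies in $\ker\mathcal A$, and let $w$ be a unit rank-one tensor in the other modes. By Lemma 1.1,
$$\langle H,x\otimes y\otimes w\rangle=\nu^{-1}\langle H',\Psi(x\otimes y)\otimes w\rangle-\langle H,B\otimes w\rangle\le\frac\varepsilon2\|H'\|_\theta+\frac\varepsilon2\|H\|_\theta\le\varepsilon\|H\|_\theta.\qquad∎$$

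*Proof of Theorem 1 for $d\ge4$.* Let $j=\lfloor d/2\rfloor$, and form two groups of $j$ modes. Merge each group along a balanced binary tree, using Lemma 4.1. There are fewer than $d$ merges, and each shrinks the required accuracy by a factor $\lesssim1$. By the recursion for $\beta_j$, each group becomes one mode of size $p\lesssim n^{\beta_j}$.

It remains to find an $\varepsilon'$-sketch, with $1/\varepsilon'\lesssim1$, for the format $(p,p,f)$. Here $f=1$ if $d$ is even and $f=n$ if $d$ is odd. Apply (2.1) with $\Phi$ the scalar $1$. It shows that the theta ball has squared Gaussian width $\lesssim f+p\sqrt f\lesssim n^{\alpha_d}$. By (P3) there is a subspace of codimension $\lesssim n^{\alpha_d}$ on which $\|H\|_\sigma\le\|H\|_F\le\varepsilon'\|H\|_\theta$. ∎

### 4.2 Order Three

For $d=3$, merging two whole modes would only give the exponent $2-\kappa$. Instead, we split a small tensor factor off each mode and contract the three small factors with an sos contraction. The next lemma provides a splitting that treats all vectors alike.

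**Lemma 4.2.** *Let $s^2\le n$, $\delta\in(0,1)$ and $p=\lceil Cn/(\delta^2s)\rceil$, with $C$ sufficiently large. There is a linear map $\iota:\mathbb R^n\to\mathbb R^{s\times p}$ with $\|\iota\|\le2$ and the following property. For each unit vector $x$ there is a matrix $\hat x\in\mathbb R^{s\times p}$ with $\|\hat x\|\le2$ and*
$$\big|\iota^T(B\hat x)-s^{-1/2}(\operatorname{tr}B)\,x\big|\le\delta\|B\|_F\qquad\text{for all }B\in\mathbb R^{s\times s}.\tag{4.1}$$

*Proof.* Let $\sqrt{sp}\,\iota$ be standard Gaussian. By (P1), $\|\iota\|\le2$ except with probability $2e^{-4n}$.

Fix a net point $x$. Then $g=\sqrt{sp}\,\iota x$ is a standard Gaussian $s\times p$ matrix, and $p\ge s$. Put $\hat x=(gg^T)^{-1/2}g$, so that $\hat x\hat x^T=I$. The quantity $\|g-\sqrt p\,\hat x\|_F$ is the distance from $g$ to the set $\{Y:YY^T=pI\}$, so it is $1$-Lipschitz. By (P1) its mean is at most $Cs$, and it is at most $C\sqrt n$ except with probability $e^{-4n}$. In that case
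$$\big|\langle\iota^T(B\hat x),x\rangle-s^{-1/2}\operatorname{tr}B\big|=\frac{|\langle B\hat x,\,g-\sqrt p\,\hat x\rangle|}{\sqrt{sp}}\le C\sqrt{\frac n{sp}}\,\|B\|_F.$$

The restriction of $\iota$ to $x^\perp$ is independent of $g$, and $B\mapsto B\hat x$ is an isometry. Given $g$, the map $B\mapsto(I-xx^T)\iota^T(B\hat x)$ is therefore $(sp)^{-1/2}$ times a standard Gaussian $(n-1)\times s^2$ matrix. Its norm is at most $C\sqrt{n/(sp)}$, except with probability $2e^{-4n}$.

By a union bound, some $\iota$ satisfies (4.1) at all net points, with $\delta/2$ in place of $\delta$ and with $\|\hat x\|=1$. The vector on the left of (4.1) is linear in $(x,\hat x)$, so the statement extends to all unit vectors. ∎

*Proof of Theorem 1 for $d=3$.* We may assume that $n$ is large, since otherwise we can measure all entries.

*A contraction with comparable singular values.* Put $s=\lfloor(\sqrt n/4)^{1/(2-\kappa)}\rfloor$. Let $\Phi_0$, of format $(s,s,t_0)$, be given by Proposition 2.5. Its squared singular values below $\|\Phi_0\|_F^2/(2t_0)$ carry at most half of $\|\Phi_0\|_F^2$. The others fall into $O(\log n)$ dyadic ranges. Project the output of $\Phi_0$ onto the range of largest mass. The omitted squares join the certificate, so we obtain an sos contraction $\Phi$ of format $(s,s,t)$ with
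$$t\le4s^{2-\kappa}\le\sqrt n,\qquad\|\Phi\|^2\le\frac{2\|\Phi\|_F^2}t,\qquad1\le\ell:=\frac s{\|\Phi\|_F}\le C\log^{3/2}n.\tag{4.2}$$

*The compression.* Put $\delta=\varepsilon/(20\ell)$. Lemma 4.2 gives maps $\iota:\mathbb R^n\to\mathbb R^{s\times p}$ and $\iota':\mathbb R^n\to\mathbb R^{t\times f}$ with $p\lesssim n/s$ and $f\lesssim n/t$. Define a linear map $\mathcal B$ from the format $(n,n,n)$ to the format $(p,p,f)$ through its adjoint:
$$\mathcal B^TG=(\iota\otimes\iota\otimes\iota')^T(\Phi\boxtimes G).$$
We claim that every tensor $H$ satisfies
$$\|H\|_\sigma\le\frac\varepsilon2\|H\|_\theta+8\ell\sqrt t\,\|\mathcal BH\|_F.\tag{4.3}$$

Let $x,y,z$ be unit vectors, and take $\hat x,\hat y,\hat z$ from Lemma 4.2, using $\iota'$ for $z$. Put $G=(\hat x^T\otimes\hat y^T\otimes\hat z^T)\Phi$, so that $\|G\|_F\le8\|\Phi\|_F$. Define
$$L_x(B)=\iota^T(B\hat x),\qquad L_x^0(B)=s^{-1/2}(\operatorname{tr}B)\,x.$$
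Define the maps for $y$ and $z$ in the same way, with $\iota'$ and $t$ for $z$. Writing out the entries gives
$$(L_x\otimes L_y\otimes L_z)(\Phi\boxtimes\Phi)=\mathcal B^TG,\qquad(L_x^0\otimes L_y^0\otimes L_z^0)(\Phi\boxtimes\Phi)=\mu\;x\otimes y\otimes z,$$
where $\mu=\|\Phi\|_F^2/(s\sqrt t)$. Each $L^0$ has norm one and differs from the corresponding $L$ by at most $\delta$. Lemmas 1.1 and 2.2 therefore yield
$$\|\mathcal B^TG-\mu\,x\otimes y\otimes z\|_{\theta^*}\le\big((1+\delta)^3-1\big)\|\Phi\boxtimes\Phi\|_{\theta^*}\le7\delta\|\Phi\|.$$
By (4.2), $\|\Phi\|\le\sqrt2\,\ell\mu$ and $\|G\|_F\le8\ell\sqrt t\,\mu$. Pairing with $H$ and dividing by $\mu$ proves (4.3).

*The measurements.* Let $w$ be the Gaussian width of the image of the theta ball under $\mathcal B$. By Lemma 1.1(b) and (2.1), $w^2\lesssim f+p\sqrt f$. By (P3) there is a map $\mathcal A_0$ with $m\lesssim 1+tw^2$ rows such that $\mathcal A_0\mathcal BH=0$ implies $8\ell\sqrt t\,\|\mathcal BH\|_F\le\frac\varepsilon2\|H\|_\theta$. By (4.3), $\mathcal A_0\mathcal B$ is an $\varepsilon$-sketch. Finally,
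$$m\lesssim tf+tp\sqrt f\lesssim n+\frac{n^{3/2}\sqrt t}s\lesssim n^{3/2}s^{-\kappa/2}\lesssim n^{\alpha_3}.\qquad∎$$

**Remark 4.3.** The norms of the higher theta bodies $\mathrm{TH}_k(I_2)$ dominate $\|\cdot\|_\theta$ and agree with it on rank-one tensors. So the measurements of Theorem 1 recover all rank-one tensors at every level $k$. Likewise, $\mathrm{TH}_1(I_\infty)\subset n^{d/2}\,\mathrm{TH}_1(I_2)$, so they recover all rank-one sign tensors through the theta nuclear $\infty$-norm of [1].

### 4.3 Comparison with Gaussian Measurements

If a unit rank-one tensor $u$ is a minimizer of (1) for $X=u$, then duality gives a vector $\lambda$ with
$$\|\mathcal A^T\lambda\|_{\theta^*}\le1=\langle\mathcal A^T\lambda,u\rangle.\tag{4.4}$$
This has two consequences. The first is a version of the lower bounds in [7, 10] for the program (1).

**Proposition 4.4.** *Let $d=3$, and fix a unit rank-one tensor $u$. If $\mathcal A$ consists of $m\le cn^{3/2}/\sqrt{\log n}$ standard Gaussian measurements, then the probability that (1) recovers $u$ tends to zero as $n\to\infty$.*

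*Proof.* Let $G$ be a standard Gaussian tensor. For $|S|=2$ put $P=G_SG_S^T$. The matrix $\rho_S=P+P^\Gamma+\|P^\Gamma\|I$ is admissible and dominates $P$. Its trace is at most $3n^2\|P^\Gamma\|$. Lemma 3.1 with $\rho_S'=I_n$, together with (1.3), gives $\mathbb E\|G\|_\theta^2\le Cn^{9/2}\sqrt{\log n}$. Since $\|G\|_F^2\le\|G\|_\theta\|G\|_{\theta^*}$, the Cauchy–Schwarz inequality yields
$$w:=\mathbb E\|G\|_{\theta^*}\ge cn^{3/4}(\log n)^{-1/4}.$$

Condition (4.4) implies $\min_{|\lambda|=1}\|\mathcal A^T\lambda\|_{\theta^*}\le|\mathcal Au|$. If $\sqrt m\le w/4$, the left side has mean at least $3w/4$ by (P5), and the right side has mean at most $w/4$. Both sides are $1$-Lipschitz in $\mathcal A$. By (P1), the inequality holds with probability at most $2e^{-w^2/32}$. ∎

The second consequence concerns the shape of the theta body itself. Every tensor satisfies $\|T\|_{\theta^*}\ge\|T\|_\sigma\ge n^{(1-d)/2}\|T\|_F$, as one sees from its largest fiber. For large $d$, the first theta body certifies an exponent close to this one, in relative terms, on some tensors.

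**Corollary 4.5.** *For all $d,n\ge3$ there is a nonzero tensor $T\in(\mathbb R^n)^{\otimes d}$ with*
$$\|T\|_{\theta^*}\le C_d(\log n)^{C_d}\,n^{(\alpha_d-d)/2}\,\|T\|_F.$$

*Proof.* Take $\mathcal A$ from Theorem 1 with $r=1$, and let $P$ project onto its row space. Some standard basis tensor $u$ has $\|Pu\|_F^2\le m/n^d$. The tensor $T=\mathcal A^T\lambda$ from (4.4) satisfies $\|T\|_{\theta^*}\le1=\langle T,Pu\rangle\le\|T\|_F\sqrt{m/n^d}$. ∎

## References

[1] F. Röhrich, Y. Zhou. Low-rank tensor recovery via theta nuclear p-norm. arXiv:2504.08911.

[2] H. Rauhut, Ž. Stojanac. Tensor theta norms and low rank recovery. arXiv:1505.05175.

[3] J. Gouveia, P. Parrilo, R. Thomas. Theta bodies for polynomial ideals. *SIAM J. Optim.* 20 (2010).

[4] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.* 12 (2012).

[5] S. Friedland, L.-H. Lim. Nuclear norm of higher-order tensors. *Math. Comp.* 87 (2018).

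[6] C. Mu, B. Huang, J. Wright, D. Goldfarb. Square deal: lower bounds and improved relaxations for tensor recovery. arXiv:1307.5870.

[7] B. Barak, A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.

[8] A. Potechin, D. Steurer. Exact tensor completion with sum-of-squares. arXiv:1702.06237.

[9] D. Foster, A. Risteski. Sum-of-squares meets square loss: fast rates for agnostic tensor completion. arXiv:1905.13283.

[10] S. Hopkins, J. Shi, D. Steurer. Tensor principal component analysis via sum-of-squares proofs. arXiv:1507.03269.

[11] A. Potechin, G. Rajendran. Machinery for proving sum-of-squares lower bounds on certification problems. arXiv:2011.04253.

[12] M. Forbes, A. Shpilka. On identity testing of tensors, low-rank recovery and compressed sensing. *STOC* 2012.

[13] D. Shapiro. *Compositions of Quadratic Forms.* De Gruyter, 2000.

[14] P. Hrubeš. A subquadratic upper bound on sum-of-squares composition formulas. *CCC* 2024.

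[15] M. Christandl, N. Schuch, A. Winter. Entanglement of the antisymmetric state. arXiv:0910.4151.

[16] R. Calderbank, W. Kantor. The geometry of two-weight codes. *Bull. London Math. Soc.* 18 (1986).

[17] J. Guan, B. Jiang, Z. Li. On decomposability and subdifferential of the tensor nuclear norm. arXiv:2510.04647.

[18] T. Ahle, M. Kapralov, J. Knudsen, R. Pagh, A. Velingker, D. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA* 2020.

[19] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

[20] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups.* Cambridge University Press, 2019.

[21] J. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. *High Dimensional Probability VII*, 2016.

[22] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50 (1985).
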